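# Estimating Treatment Effects under MNAR from Miscalibrated Patient Questionnaires: A Two-Colouring Criterion and Root-n Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruiz de Villa and Badiella (2025) proposed handling outcomes missing not at random (MNAR) by asking trial participants, at baseline, how likely they would be to stay in each of several scenarios. Their estimator needs a binary outcome that is associated with treatment in every stratum. We allow any bounded outcome, and assume instead that an unknown curve, shared by the scenarios, converts answers into probabilities.

Under positivity, the average treatment effect is identified for every outcome law and every curve if and only if the hypergraph of baseline answers has no two-colouring, partial colourings included. If the curve is monotone and the answer law is regular (any finite scale qualifies, as do nondegenerate Gaussian copulas), the same condition is necessary and sufficient for uniform root-$n$ estimation. The minimax error is then of order $n^{-1/2}+\delta$, where $\delta$ bounds the mean calibration error that the curve leaves unexplained. No shadow variable, completeness condition or smoothness of the outcome law is used. Given $\delta$ and a lower bound on the probability of staying, an explicit confidence interval has finite-sample coverage and expected length of this order. Finally, on finite scales and under the same criterion, independent reporting noise with an unknown invertible law can be removed by asking the questions twice, but not in general by asking them once.

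## 1 Introduction

Patients often leave a randomized clinical trial (RCT) because of how they are doing. When withdrawal depends on the outcome that it hides, randomization does not identify the treatment effect. The estimand framework requires a plan for such losses, but it cannot supply the missing information.

Ruiz de Villa & Badiella (2025) suggested obtaining that information from the patients. At enrolment, each patient is shown a list of scenarios, such as success or failure, with or without an intercurrent event. The patient then rates the chance of remaining in the trial in each one. The authors stratify on the answers and use the treatment as a shadow variable within strata. Three difficulties remain in their discussion:

- The answers may be unreliable, especially on a graded scale.
- The outcome must be binary.
- The estimator breaks down in sparse strata, and in strata where the two treatments have the same impact.

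If the answers were the true probabilities, inverse weighting would remove the last two difficulties. The essential question is therefore what can be learned when we do not know which probability an answer such as "4 out of 5" stands for. A regression of withdrawal on the relevant answer is not available: for a patient who leaves, we do not know which scenario occurred, and hence which answer was relevant.

We show that the questionnaire can calibrate itself, and we determine exactly when. The main contributions, all under positivity and a calibration curve shared by the scenarios, are the following.

- **Identification.** For unrestricted bounded outcomes, the average treatment effect (ATE) is identified throughout the model exactly when the answers have no two-colouring (Theorem 1). The criterion involves the baseline distribution only.
- **Optimal estimation.** For monotone curves and regular answer laws, this qualitative criterion is equivalent to uniform root-$n$ estimability. When it holds, the minimax error under a residual calibration error $\delta$ is of order $n^{-1/2}+\delta$ (Theorem 2). This covers continuous scales, on which every stratum contains one patient, and it covers null effects.
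- **Inference.** An explicit estimator and a finite-sample confidence interval attain this order. For arbitrary answer laws, a stability constant decides whether the order is attainable (Theorem 3).
- **Noise.** If latent scores satisfy the criterion and are reported through an unknown invertible noise mechanism, two independent administrations identify the ATE, while one need not (Theorem 4).

Section 2 reviews earlier work and sets out the model. Section 3 contains the results, Section 4 gives examples and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Elicited responses in the estimand framework

### 2.1 Earlier work on MNAR outcomes and stated probabilities

A common route to nonparametric identification under MNAR uses a shadow variable, which predicts the outcome but is excluded from the missingness mechanism (d'Haultfœuille, 2010; Miao & Tchetgen Tchetgen, 2016). Zuo et al. (2026) treat conditional treatment effects under nonignorable missingness. The exclusion restriction is usually paired with completeness, which cannot be tested in general (Canay et al., 2013). Beppu & Morikawa (2024) give a verifiable sufficient condition for categorical instruments. Li et al. (2023) replace completeness by the existence of a representer, and reach the root-$n$ rate under further smoothness conditions.

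All these conditions involve the law of the outcome, and inference deteriorates when they nearly fail (Bücker, 2026). Smucler et al. (2025) show that uniformly consistent estimation is impossible when integral equations of this type may be arbitrarily ill-posed. In our model, a property of the baseline answers excludes ill-posedness for all outcome laws that satisfy positivity.

Stated intentions have mainly been used as covariates. Leon et al. (2007) adjust for a self-rated intent to drop out. Méango (2023) uses possibly biased and noisy stated probabilities as control functions, in a setting where the realized scenario is observed. Xiong et al. (2026) correct a monotonically miscalibrated predictor within a parametric choice model. Sharing one unknown function between two response equations also underlies the callback model of Miao et al. (2021).

On a finite scale, the algebra behind Theorem 1 is the classical description of sign patterns that force full rank, known as L-matrices (Klee et al., 1984; Brualdi & Shader, 1995). Its link with hypergraph colouring goes back to Seymour (1974). What we add is its role in MNAR identification, a uniform quantitative version on general scales (Lemma 1), and the resulting estimation theory.

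### 2.2 A trial with a questionnaire

There are $K\ge2$ scenarios. Before randomization a patient gives answers $Q=(Q_1,\dots,Q_K)\in[0,1]^K$, where a larger $Q_k$ means a greater willingness to stay in scenario $k$. A graded scale is a finite subset of $[0,1]$. Write $\mu$ for the law of $Q$, $\mu_k$ for its marginals, and $\bar\mu=K^{-1}\sum_k\mu_k$.

The treatment $T\in\{0,1\}$ is independent of $Q$. After treatment, a scenario $J\in\{1,\dots,K\}$ occurs and the patient has an outcome $O\in[0,1]$. For example, $J$ may record an intercurrent event $S$ together with the clinical category of a continuous $O$. The **relevant answer** is $Z=Q_J$.

The indicator $A$ equals 1 if the patient stays. We always observe $(Q,T,A)$, and we observe $(J,O)$ only when $A=1$. Each arm contains $n$ independent patients. The target is
$$\tau=\theta_1-\theta_0,\qquad \theta_t=E(O\mid T=t).$$

### 2.3 Assumptions

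Let $\pi=P(A=1\mid Q,T,J,O)$. Fix $0<\gamma\le1/(4K)$ and $0<\eta\le1/3$. Decreasing these constants only enlarges the model.

**Assumption 1 (positivity).** Almost surely, $\pi\ge\eta$ and $P(J=k\mid Q,T)\ge\gamma$ for every $k$.

**Assumption 2 (common scale).** For each arm there is a nondecreasing $G_t:[0,1]\to[\eta,1]$ such that
$$E\big(|\pi-G_t(Z)|\;\big|\;T=t\big)\le\delta .$$

With $\delta=0$, Assumption 2 says that equal answers mean equal chances of staying, and higher answers mean chances at least as high. Unobserved variables $U$ may affect the answers, the scenario, the outcome and withdrawal, provided that $P(A=1\mid U,Q,T,J,O)=G_T(Q_J)$. The curves may be discontinuous and may differ between arms. A positive $\delta$ accommodates individual errors, such as a fraction $\delta$ of patients who answer arbitrarily.

The exact reporting postulated by Ruiz de Villa and Badiella corresponds to $\delta=0$ and $G_t(Z)=Z$. Their estimator uses only the resulting strata, so it also tolerates a relabelling of the answers, at the price of the restrictions listed in Section 1.

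For fixed $\mu$, let $\mathcal M(\delta)$ be the set of all laws satisfying both assumptions. Let $\mathcal M^*$ be defined like $\mathcal M(0)$, but with $G_t$ only required to be measurable. Apart from positivity, the law of $(J,O)$ given $(Q,T)$ is unrestricted. The minimax error is
$$R_n(\delta)=\inf_{\hat\tau}\ \sup_{P\in\mathcal M(\delta)}E_P|\hat\tau-\tau(P)|.$$

The model also covers withdrawal that varies continuously with the outcome. Suppose that $1/P(A=1\mid Q,T,O)=\sum_k\varphi_k(O)/G_T(Q_k)$, where the $\varphi_k\ge0$ are known interpolation weights with sum one and $E(\varphi_k(O)\mid Q,T)\ge\gamma/\eta$. Draw $J$ for each completer with probabilities $\varphi_k(O)$. The resulting data follow the law in $\mathcal M(0)$ that has $\pi=G_T(Z)$ and $P(J=k\mid Q,T,O)\propto\varphi_k(O)/G_T(Q_k)$.

## 3 Letting the questionnaire calibrate itself

### 3.1 Identifying treatment effects

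For a function $\xi$ on $[0,1]$, write $\xi(Q)=(\xi(Q_1),\dots,\xi(Q_K))$. Call a vector in $\{-1,0,1\}^K$ **balanced** if it is zero or contains both $1$ and $-1$.

**Definition 1.** A **colouring** of $\mu$ is a measurable $s:[0,1]\to\{-1,0,1\}$ such that $s(Q)$ is almost surely balanced and is not almost surely zero.

Think of the levels of the scale as vertices, and of each patient's set of answers as a hyperedge. A colouring paints some levels red or blue so that every patient who uses a painted level uses both colours.

To see why this matters, fix an arm and put
$$\nu_k(Q)=P(A=1,J=k\mid Q,T=t)\in[\gamma\eta,1].$$
These functions are determined by the observed law. When $\delta=0$,
$$\sum_k \nu_k(Q)/G_t(Q_k)=1. \tag{1}$$
If two different curves solve (1), the sign of the difference of their reciprocals is a colouring.

**Theorem 1.** *Let $\mu$ be arbitrary. The observed law determines $\tau$ throughout $\mathcal M^*$ if and only if $\mu$ has no colouring. In that case it also determines the law of $(Q,J,O)$ in each arm.*

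*If $\mu$ has a colouring that is a step function, identification already fails in $\mathcal M(0)$ with $G_0=G_1$. On a finite scale, every colouring can be taken to be a step function.*

The proof is in Section 6.2. Necessity is a statement about the whole model, and its proof uses outcomes that vary within scenarios. The ATE may remain identified at particular laws or in submodels, such as the binary one of Ruiz de Villa and Badiella.

### 3.2 Estimating treatment effects at the complete-data rate

On a continuous scale, (1) is an equation for an unknown function. Its coefficients $\nu_k$ are arbitrary measurable functions of $K$ variables, so they cannot be estimated at any uniform rate. Nevertheless, the identification criterion implies root-$n$ estimability under the following condition.

**Definition 2.** The law $\mu$ is **regular** if $\mu\ll\mu_1\otimes\dots\otimes\mu_K$ and each pair $(Q_j,Q_k)$, $j\ne k$, has a square-integrable density $f_{jk}$ with respect to $\mu_j\otimes\mu_k$.

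The second requirement is finite mean-square contingency, familiar from Breiman & Friedman (1985). Regular laws include all laws on finite scales, all laws with a bounded copula density, and all nondegenerate Gaussian copulas. Rounding the answers preserves regularity.

The following is our main result. Its proof is in Section 6.5.

**Theorem 2.** *Let $\mu$ be regular and $0<\alpha\le1/4$. The following are equivalent.*

*(a) $\mu$ has no colouring.*

*(b) $R_n(0)=O(n^{-1/2})$.*

*(c) There are $c,C>0$ such that, for all $n\ge1$ and $\delta\in[0,1]$,*
$$c\,(n^{-1/2}+\delta)\le R_n(\delta)\le C\,(n^{-1/2}+\delta).$$

*(d) There is $C$ such that, for all $n$ and $\delta$, the level $1-\alpha$ interval of Section 3.3 has expected length at most $C(n^{-1/2}+\delta)$ throughout $\mathcal M(\delta)$.*

*The constants depend only on $\mu,\gamma,\eta$ and, in (d), on $\alpha$.*

The criterion takes a simple form in the usual designs (proof in Section 6.6).

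**Corollary 1.**

1. *Let $K=2$ and let the scale be finite. Join two levels when they occur as a patient's pair of answers with positive probability, and discard unused levels. Then (a) holds if and only if every connected component contains an odd cycle. A loop counts as an odd cycle.*
2. *Suppose $\mu$ has a Lebesgue density whose positivity set is a connected open set $\Omega\subset(0,1)^K$. If $\Omega$ contains a point $(z,\dots,z)$, then (a) holds.*
3. *For a density as in 2 and $K=2$, condition (a) holds if and only if the two coordinate projections of $\Omega$ intersect.*

The first step towards Theorem 2 turns the absence of a colouring into an inequality. For $x\in\mathbb R^K$, let $x^+=\sum_k\max(x_k,0)$ and $x^-=\sum_k\max(-x_k,0)$. For $0<\beta\le1$ define
$$d_\beta(x)=\min_{\nu\in[\beta,1]^K}|\nu\cdot x|=\max\{0,\ \beta x^+-x^-,\ \beta x^--x^+\}.$$
Put $\|\xi\|=E\max_k|\xi(Q_k)|$, and define the **stability constant**
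$$\kappa_\beta=\inf\{E\,d_\beta(\xi(Q)):\ \xi\text{ bounded and measurable},\ \|\xi\|=1\}.$$
It depends only on $\mu$ and $\beta$.

**Lemma 1.** *If $\mu$ is regular and has no colouring, then $\kappa_\beta>0$ for every $\beta\in(0,1]$.*

Thus an error in the weights $1/G_t$ produces a violation of (1) of proportional size, whatever the coefficients $\nu_k$ are. The proof is in Section 6.3.

### 3.3 The estimator in practice

Define $\sigma_\beta(x)=1$ if $\beta x^+>x^-$, $\sigma_\beta(x)=-1$ if $\beta x^->x^+$, and $\sigma_\beta(x)=0$ otherwise. Then
$$\sigma_\beta(x)\,(\nu\cdot x)\ge d_\beta(x)\qquad\text{for all }\nu\in[\beta,1]^K. \tag{2}$$
Because this sign does not depend on $\nu$, we never need to estimate $\nu$.

We give every patient, including those who leave, a score computed from their answers and from earlier patients' data. The scores are chosen so that, among completers, they match the outcomes in total below every level of the relevant answer. The average score then estimates $\theta_t$. Choose $\beta\in(0,1]$ and a gain $b>0$, and work in one arm.

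**Step 1: cells.** Let $N=2^L$ be the largest power of two not exceeding $n^{2/3}$. Set aside $N-1$ patients, and take from each one answer chosen uniformly at random. Sort these as $z_1\le\dots\le z_{N-1}$, and put $z_0=-\infty$, $z_N=\infty$. For $0\le j<L$, $\ell=N2^{-j}$ and $0\le a<2^j$, define the cell
$$I_{j,a}=(z_{a\ell},\,z_{a\ell+\ell/2}]\cap(z_{a\ell},\,z_{a\ell+\ell}),\qquad\text{with weight }\lambda_{I_{j,a}}=2^{j/2}.$$
Sums over cells run over the indices $(j,a)$. There remain $n'=n-N+1\ge n/2$ patients.

**Step 2: scores.** Process these patients in a prespecified order, starting from $B_0(I)=0$. For $i=1,\dots,n'$ set
$$\xi_i(z)=\sum_{I\ni z}\lambda_I B_{i-1}(I)^3,\qquad g_i=b\,\sigma_\beta\big(\xi_i(Q_{i1}),\dots,\xi_i(Q_{iK})\big),$$
$$v_i=A_i(O_i-g_i),\qquad B_i(I)=B_{i-1}(I)+v_i\,1\{Z_i\in I\}.$$
Only observed quantities are needed, since $v_i=0$ when $A_i=0$.

**Step 3: output.** Report the estimate and its imbalance,
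$$\hat\theta_t=\frac1{n'}\sum_i g_i,\qquad D=\sup_z\Big|\sum_i v_i1\{Z_i\le z\}\Big|.$$

Averaging a function of fully observed variables follows the representer idea of Li et al. (2023). Bounding the bias by an observed imbalance is standard for balancing weights (Hirshberg & Wager, 2021). The sequential rule is a form of Blackwell's (1956) approachability with a polynomial potential (Cesa-Bianchi & Lugosi, 2003). Dyadic decompositions serve a similar purpose in online discrepancy (Bansal et al., 2020).

**Theorem 3.** *Let $\mu$ be arbitrary.*

1. *For any $\beta$, $b$, $\alpha'\in(0,1)$ and any law in $\mathcal M(\delta)$, with probability at least $1-\alpha'$,*
$$|\hat\theta_t-\theta_t|\le\frac1\eta\left\{\frac D{n'}+(b+1)\left(\delta+\sqrt{\frac{8\log(2/\alpha')}{n'}}\right)\right\}. \tag{3}$$
2. *If $\beta\le\gamma\eta$ and $b\,\kappa_\beta\ge1$, then throughout $\mathcal M(\delta)$,*
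$$E D\le35K(b+1)\sqrt n,\qquad E|\hat\theta_t-\theta_t|\le\frac{b+1}\eta\Big(\frac{72K}{\sqrt n}+\delta\Big).$$
3. *Conversely, let $\beta=2K\gamma$ and suppose $\kappa_\beta<\kappa\le\beta^2/10$. Then for all sufficiently small $\delta$ and all $n$,*
$$R_n(\delta)\ge\frac{\beta^2\,\delta}{32K\kappa}.$$

The proof is in Section 6.4. Parts 2 and 3 settle the irregular case too. For any $\mu$, the bound $R_n(\delta)=O(n^{-1/2}+\delta)$ holds for every choice of $\gamma,\eta$ if and only if $\kappa_\beta>0$ for every $\beta$.

**A confidence interval without tuning.** For all integers $1\le u,b\le n$, compute the interval (3) with $\beta=1/u$ and $\alpha'=\alpha2^{-u-b-1}$. In each arm, intersect these intervals with one another and with $[0,1]$. Then take all differences between a point of the treated interval and a point of the control interval.

By the union bound, the result covers $\tau$ with probability at least $1-\alpha$, for every $n$ and every $\mu$. It requires $\eta$ and $\delta$, but not $\mu$, $\gamma$ or $\kappa_\beta$.

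### 3.4 Noisy answers

Patients may also answer inconsistently. Suppose now that $Q$ is a vector of latent scores on a Borel scale $\mathcal Z\subset[0,1]$. We see only reports $Y=(Y_1,\dots,Y_K)$ and, from a second baseline administration, $Y'$.

**Assumption 3.** There is an unknown Markov kernel $H$ with the following properties.

1. Given $(Q,T,J,O,A)$, the $2K$ reports are independent, and $Y_k,Y_k'\sim H(Q_k,\cdot)$.
2. $H$ maps distinct laws on $\mathcal Z$ to distinct laws of a report.
3. For each arm, some $h$ with $E|h(Y_k)|<\infty$ for all $k$ satisfies $\int h(y)H(z,dy)=1/G_t(z)$ on $\mathcal Z$.

On finite scales, item 2 says that $H$ has linearly independent rows, and it implies item 3. This use of two proxies follows Kuroki & Pearl (2014) and Miao et al. (2018).

**Theorem 4.** *Suppose the latent law belongs to $\mathcal M^*$, $\mu$ has no colouring, and Assumption 3 holds.*

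1. *The equation $E\{Ah(Y_J)\mid Y',T=t\}=1$ has a solution with $E\{A|h(Y_J)|\mid T=t\}<\infty$. Every such solution gives $\theta_t=E\{Ah(Y_J)O\mid T=t\}$. Hence $\tau$ is identified.*
2. *If the latent and reported scales are finite, an estimator that uses only the observed data has mean absolute error at most $Cn^{-1/2}$, where $C$ depends only on $\mu,H,\gamma,\eta$.*
3. *If $Y'$ is not collected, $\tau$ need not be identified, even when both scales are binary and $\mu$ has full support.*

The proof is in Section 6.7. The criterion now concerns a latent law, but it can sometimes be verified from the reports. Take $K=2$ and finite scales. Any colouring can be written as $s=H\phi$, and then $E\,\phi(Y_1)\phi(Y_2)=E\,s(Q_1)s(Q_2)<0$. So there is no colouring if the symmetrized probability table of $(Y_1,Y_2)$ is positive semidefinite.

## 4 Examples

**A triangle.** Let the scenarios be failure and success, and let the scale have levels $l<m<h$. Suppose the answer pairs $(l,m)$, $(m,h)$ and $(l,h)$ all occur. Let $G_t=(1/2,\,2/3,\,1)$, and let the success probability be $1/2$ in every group and arm.

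Withdrawal depends on the outcome for every patient. The treatment has no effect, so the stratified formula of Ruiz de Villa and Badiella is $0/0$ in every stratum. With $\omega=1/G_t$, however, equation (1) reads
$$\tfrac14\omega_l+\tfrac13\omega_m=1,\qquad\tfrac13\omega_m+\tfrac12\omega_h=1,\qquad\tfrac14\omega_l+\tfrac12\omega_h=1,$$
and its only solution is $(2,\,3/2,\,1)$.

Without the group $(l,h)$ the graph is a path. The solutions become $(2+4x,\ 3/2-3x,\ 1+2x)$, and the success probabilities in the two remaining groups can be $1/2-x$ and $1/2+x$ for any $0\le x\le1/10$.

**Well-spread answers.** If $\mu\ge c_0\,\bar\mu^{\otimes K}$ for some $c_0>0$, then
$$\kappa_\beta\ge\frac{c_0\,\beta^2}{2K4^K}. \tag{4}$$
This is proved in Section 6.6. The bound does not depend on the number of levels of the scale, and it needs no regularity.

**Regularity cannot be dropped from Theorem 2.** Let $Q_1$ be uniform and $Q_2=Q_1+\vartheta \pmod 1$, with $\vartheta$ irrational. A colouring would satisfy $s(z+\vartheta)=-s(z)$ almost everywhere. It would be invariant under the ergodic rotation by $2\vartheta$, hence constant, hence zero. So the ATE is identified.

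Now choose an integer $p$ with $p\vartheta$ close to $1/2$ modulo 1. The step function $\operatorname{sign}\cos(2\pi pz)$ is balanced with probability arbitrarily close to one. Lemma 3 in the Appendix then gives $\sqrt n\,R_n(0)\to\infty$.

## 5 Discussion

Patients do not have to report correct probabilities for a withdrawal questionnaire to be useful. Under positivity and regularity, it is enough that they use a common ordinal scale and that their answers have no colouring. The ATE for any bounded outcome can then be estimated at the complete-data rate, whether or not the treatment works.

On a graded scale, the colouring condition can be certified before anyone is treated. If the answer patterns already collected use every level and admit no colouring, then the population law admits none.

Several limitations remain. First, the common scale is a substantive assumption, and baseline data cannot establish it. Giving each scenario its own curve amounts to placing the scenarios on disjoint scales, which always have a colouring. In applications, $\delta$ should be varied as a sensitivity parameter.

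Second, the optimality concerns rates. The constants are conservative, the estimator depends on the order of the patients, and we claim neither asymptotic normality nor efficiency. Its performance at realistic sample sizes has not been studied.

Third, the noise result requires independent errors in the two administrations, which fails if patients remember their earlier answers. For noisy continuous scores we prove identification but no rate.

## References

Ball, J. M. (1989). A version of the fundamental theorem for Young measures. In *PDEs and Continuum Models of Phase Transitions*. Springer.

Bansal, N., Jiang, H., Singla, S., & Sinha, M. (2020). Online vector balancing and geometric discrepancy. *STOC*.

Beppu, K., & Morikawa, K. (2024). Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6.

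Breiman, L., & Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *JASA*, 80.

Brualdi, R. A., & Shader, B. L. (1995). *Matrices of Sign-Solvable Linear Systems*. Cambridge University Press.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Canay, I. A., Santos, A., & Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81.

Cesa-Bianchi, N., & Lugosi, G. (2003). Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics*, 154.

Hirshberg, D. A., & Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*, 49.

Klee, V., Ladner, R., & Manber, R. (1984). Signsolvability revisited. *Linear Algebra Appl.*, 59.

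Kuroki, M., & Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101.

Leon, A. C., Demirtas, H., & Hedeker, D. (2007). Bias reduction with an adjustment for participants' intent to dropout of a randomized controlled clinical trial. *Clinical Trials*, 4.

Li, W., Miao, W., & Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *JRSS B*, 85.

Méango, R. (2023). Using probabilistic stated preference analyses to understand actual choices. arXiv:2307.13966.

Miao, W., Geng, Z., & Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105.

Miao, W., et al. (2021). A stableness of resistance model for nonresponse adjustment with callback data. arXiv:2112.02822.

Miao, W., & Tchetgen Tchetgen, E. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika*, 103.

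Ruiz de Villa, A., & Badiella, L. (2025). Estimating treatment effects with missings not at random in the estimand framework using causal inference. arXiv:2511.05939.

Seymour, P. D. (1974). On the two-colouring of hypergraphs. *Quart. J. Math.*, 25.

Smucler, E., Robins, J. M., & Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv:2502.16673.

Xiong, J., Talluri, K., & Wang, H. (2026). Calibrating an imperfect auxiliary predictor for unobserved no-purchase choice. arXiv:2602.11505.

Zuo, S., Wang, Y., & Yang, F. (2026). Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378.

## 6 Appendix

A step function is constant on each of finitely many intervals, possibly single points, that partition $[0,1]$.

We use Le Cam's two-point bounds. Suppose two laws have ATEs that differ by $\Delta$, and their samples are at total variation distance at most $v$. Then every estimator has mean absolute error at least $\Delta(1-v)/2$ under one of them. Every interval with coverage $1-\alpha$ under both has expected length at least $\Delta(1-2\alpha-v)$.

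### 6.1 A family of hard trials

Let $\xi$ be bounded and measurable. Let $r(q)$ be a measurable probability vector with $r_k(q)\ge r_0\ge2\gamma$, and put $m(q)=\sum_kr_k(q)\xi(q_k)$. Take a measurable $\omega_0:[0,1]\to[1.4,1.8]$ and $\epsilon>0$ with $\epsilon\sup|\xi|\le0.1$. Define
$$w_0(q,k)=\omega_0(q_k),\qquad w_1=w_0+\epsilon\{\xi(q_k)-m(q)\},\qquad w_2=w_0+\epsilon\,\xi(q_k).$$
All three lie in $[1.2,2]$. Write $\bar w_j(q)=\sum_kr_k(q)w_j(q,k)$. Let $P_j$ be the trial in which
$$P_j(J=k\mid Q=q,T)=\frac{r_k(q)w_j(q,k)}{\bar w_j(q)},\qquad\pi=\frac1{w_j(Q,J)},\qquad O=\frac{J-1+T\chi/2}K,$$
where $\chi=1\{\xi(Z)>m(Q)\}$. The scenario is thus a category of the outcome. Assumption 1 holds, because $P_j(J=k\mid Q,T)\ge r_0/2$ and $\pi\ge1/2$.

**Lemma 2.**

1. *$P_0,P_2\in\mathcal M^*$. If $\xi$ is a step function, $\omega_0$ can be chosen so that, for all small $\epsilon$, $P_0,P_2\in\mathcal M(0)$ and $P_1\in\mathcal M(\epsilon E|m(Q)|)$. In each case $G_0=G_1$.*
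2. *$P_0$ and $P_1$ have the same observed law. For one patient, the Kullback–Leibler divergence between the observed laws under $P_2$ and $P_0$ is at most $8\epsilon^2E\,m(Q)^2$.*
3. *For $j=1,2$,*
$$\tau(P_j)-\tau(P_0)\ge\frac\epsilon{8K}\big(r_0\|\xi\|-5E|m(Q)|\big).$$

*Proof.* 1. The curves for $P_0$ and $P_2$ are $1/\omega_0$ and $1/(\omega_0+\epsilon\xi)$. If $\xi$ is a step function, take $\omega_0$ constant on its intervals and strictly decreasing from one interval to the next. Both curves are then nondecreasing for small $\epsilon$. For $P_1$, use the second curve and $|1/w_1-1/w_2|\le\epsilon|m|$.

2. Given $(Q,T)$, the indicator $A$ is Bernoulli with mean $1/\bar w_j\in[1/2,5/6]$. Given also $A=1$, the scenario has law $r(Q)$ for every $j$. The outcome is a fixed function of $(Q,T,J)$. Now $\bar w_1=\bar w_0$ and $\bar w_2=\bar w_0+\epsilon m$. The divergence between Bernoulli laws with means $p',p$ is at most $(p'-p)^2/\{p(1-p)\}$, which here is at most $\frac{36}5\epsilon^2m^2$.

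3. We have $\tau(P_j)=P_j(\chi=1)/(2K)$. Since $\sum_kr_k\{\xi(q_k)-m\}=0$ and $\bar w_0\le2$,
$$\tau(P_1)-\tau(P_0)=\frac\epsilon{2K}E\,\frac{\sum_kr_k|\xi(Q_k)-m|}{2\bar w_0}\ge\frac\epsilon{8K}\big(r_0\|\xi\|-E|m|\big).$$
Let $\rho(q)\in[0,1]$ be the $r(q)$-probability of $\{k:\xi(q_k)>m(q)\}$. Then
$$P_2(\chi=1\mid q)-P_1(\chi=1\mid q)=\frac{\epsilon m}{\bar w_2}\{\rho-P_1(\chi=1\mid q)\}.$$
Hence $|\tau(P_2)-\tau(P_1)|\le\epsilon E|m|/(2K)$, and the claim follows. ∎

When $\xi$ takes values in $\{-1,0,1\}$ we use the following **standard choice** of $r$. If $\xi(q)$ has $n_+\ge1$ positive and $n_-\ge1$ negative entries, give mass $1/K$ to each zero entry and mass $(n_++n_-)/(2Kn_\pm)$ to each entry of sign $\pm$. Otherwise let $r$ be uniform. Then we may take $r_0=1/(2K)\ge2\gamma$. Moreover $|m|\le1$, and $m=0$ wherever $\xi(q)$ is balanced.

**Lemma 3.** *Suppose there is $a>0$ such that, for every $\zeta>0$, some $\{-1,0,1\}$-valued step function $\xi$ has $\|\xi\|\ge a$ and $P(\xi(Q)\text{ is unbalanced})\le\zeta$. Then $\sqrt n\,R_n(0)\to\infty$. Likewise, for intervals with coverage at least $3/4$ on $\mathcal M(0)$, the maximal expected length multiplied by $\sqrt n$ tends to infinity.*

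*Proof.* Fix $\zeta\le a/(20K)$, the corresponding $\xi$, and the standard $r$. Put $\epsilon=1/(8\sqrt{n\zeta})$. For large $n$, Lemma 2 gives $P_0,P_2\in\mathcal M(0)$ whose ATEs differ by at least $\epsilon a/(32K^2)$. The divergence between the samples is at most $2n\cdot8\epsilon^2\zeta=1/4$. By Pinsker's inequality, their total variation distance is below $0.36$. Both two-point bounds are therefore at least an absolute constant times $a/(K^2\sqrt{n\zeta})$. Since $\zeta$ can be arbitrarily small, the result follows. ∎

### 6.2 Proof of Theorem 1

Suppose $\mu$ has no colouring. Take two laws in $\mathcal M^*$ with the same observed law, and with curves $G_t$ and $G_t'$. Put $\xi=1/G_t'-1/G_t$. By (1), $\sum_k\nu_k(Q)\xi(Q_k)=0$ almost surely. Every $\nu_k$ is positive, so $\operatorname{sign}\xi(Q)$ is almost surely balanced. It must then be almost surely zero, so the curves agree $\bar\mu$-almost everywhere. For bounded $\phi$,
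$$E\{\phi(Q,J,O)\mid T=t\}=E\{A\,\phi(Q,J,O)/G_t(Z)\mid T=t\},$$
and this identifies the law in each arm.

Conversely, let $s$ be a colouring. Apply Lemma 2 with $\xi=s$ and the standard $r$, so that $m(Q)=0$ almost surely. Then $P_0$ and $P_2$ have the same observed law and different ATEs. If $s$ is a step function, both can be taken in $\mathcal M(0)$. ∎

### 6.3 Proof of Lemma 1

Suppose $\kappa_\beta=0$. Take bounded $\xi_l$ with $\|\xi_l\|=1$ and $E\,d_\beta(\xi_l(Q))\to0$. We construct a colouring. Let $M_l$ and $M_l'$ be the largest and second largest of $|\xi_l(Q_1)|,\dots,|\xi_l(Q_K)|$, so that $EM_l=1$.

*Step 1: the functions cannot concentrate on rare answers.* Define
$$\psi(u)=\sum_{j<k}\sup\big\{\|f_{jk}1_F\|_{L^2(\mu_j\otimes\mu_k)}:\ (\mu_j\otimes\mu_k)(F)\le u^{-2}\big\}.$$
By regularity, $\psi(u)$ decreases to zero as $u\to\infty$. The set $W=\{|\xi_l|>u\}$ satisfies $\mu_k(W)\le P(M_l>u)\le1/u$ for every $k$. By Cauchy–Schwarz,
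$$P(M_l'>u)\le\sum_{j<k}\|f_{jk}1_{W\times W}\|_2\sqrt{\mu_j(W)\mu_k(W)}\le\psi(u)\,P(M_l>u).$$
Integrating gives $E(M_l'-u)_+\le\psi(u)$.

The formula for $d_\beta$ gives $d_\beta(\xi_l(Q))\ge\beta M_l-KM_l'$. Fix $u$ with $K\psi(u)\le\beta/4$, and put $u'=Ku/\beta$. Then
$$\beta\,E(M_l-u')_+\le E\,d_\beta(\xi_l(Q))+K\psi(u).$$
Consequently
$$E\min(M_l,u')\ge1/2\quad\text{for all large }l. \tag{5}$$

*Step 2: pass to a randomized limit.* We use a Young measure (see Ball, 1989). The laws of $(z,\xi_l(z))$ under $\bar\mu$ are tight, since $\int|\xi_l|\,d\bar\mu\le1$. Along a subsequence they converge weakly to a law $\bar\mu(dz)\rho_z(dx)$. Thus, for bounded continuous $\phi$,
$$\int h(z)\,\phi(\xi_l(z))\,\bar\mu(dz)\to\int h(z)\,\rho_z(\phi)\,\bar\mu(dz).$$
This holds for continuous $h$, and by approximation for all $h\in L^1(\bar\mu)$. It follows that, for bounded continuous $\phi_1,\dots,\phi_K$,
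$$\int f(q)\prod_k\phi_k(\xi_l(q_k))\,d\bar\mu^{\otimes K}\to\int f(q)\prod_k\rho_{q_k}(\phi_k)\,d\bar\mu^{\otimes K}$$
whenever $f$ is a product of integrable functions of one variable. Such products span a dense subspace of $L^1(\bar\mu^{\otimes K})$, so the convergence holds for every integrable $f$.

Regularity gives $\mu\ll\bar\mu^{\otimes K}$. Take $f$ to be the density of $\mu$, and the $\phi_k$ to be complex exponentials. We conclude that $\xi_l(Q)$ converges in distribution to a vector $X$ whose coordinates, given $Q$, are independent with laws $\rho_{Q_k}$.

The function $d_\beta$ is continuous and nonnegative, so $E\,d_\beta(X)=0$. Hence $\operatorname{sign}X$ is almost surely balanced. By (5), $X$ is not almost surely zero.

*Step 3: remove the randomness.* Put $s(z)=1$ if $\rho_z(0,\infty)>0$. Otherwise put $s(z)=-1$ if $\rho_z(-\infty,0)>0$, and $s(z)=0$ if $\rho_z$ is the point mass at zero.

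By conditional independence, the event $\operatorname{sign}X=s(q)$ has positive probability given $Q=q$. Therefore $s(q)$ is balanced for $\mu$-almost every $q$. Also, $s(Q)=0$ forces $X=0$, so $s(Q)$ is not almost surely zero. Thus $s$ is a colouring, a contradiction. ∎

### 6.4 Proof of Theorem 3

Work in arm $t$ and put $V=b+1$, so that $|O_i-g_i|\le V$. Let $\mathcal F_i$ be generated by the grid and the first $i$ analysed patients.

**Part 1.** The function $\omega=1/G_t$ is nonincreasing, and $\omega(z)=\int_0^{1/\eta}1\{\omega(z)>x\}\,dx$. Each set $\{\omega>x\}$ is an initial segment, so $|\sum_iv_i\omega(Z_i)|\le D/\eta$. With $e_i=g_i+v_i\omega(Z_i)-\theta_t$, this gives
$$n'|\hat\theta_t-\theta_t|\le D/\eta+\Big|\sum_ie_i\Big|. \tag{6}$$
We have $|e_i|\le2V/\eta$. Given $\mathcal F_{i-1}$, the score $g_i$ is a function of patient $i$'s answers alone. Therefore
$$|E(e_i\mid\mathcal F_{i-1})|=\big|E\{(\pi_i\,\omega(Z_i)-1)(O_i-g_i)\mid\mathcal F_{i-1}\}\big|\le V\delta/\eta.$$
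The martingale $\sum_i\{e_i-E(e_i\mid\mathcal F_{i-1})\}$ has increments whose conditional range is at most $4V/\eta$. By the Hoeffding–Azuma inequality, its absolute value exceeds $(V/\eta)\sqrt{8n'\log(2/\alpha')}$ with probability at most $\alpha'$. This proves (3).

**Part 2.** We first control the cells. Realize the grid as the $\bar\mu$-quantiles of uniform order statistics $u_1<\dots<u_{N-1}$, with $u_0=0$ and $u_N=1$. Then $\bar\mu((z_a,z_c))\le u_c-u_a$ for $a<c$, even when $\bar\mu$ has atoms.

A sum of $\ell$ uniform spacings has second moment $\ell(\ell+1)/\{N(N+1)\}\le2\ell^2/N^2$. Hence $\Lambda=\sum_I\lambda_I\bar\mu(I)^2$ satisfies
$$E\Lambda\le\sum_{j\ge0}2^{j/2}\cdot2^j\cdot2\cdot4^{-j}<7.$$
Cells of one level are disjoint, so $\sum_{I\ni z}\lambda_I\le3\sqrt N\le3n$ for every $z$. Also, the law of $Z$ is bounded by $K\bar\mu$.

Consider the potential $\Phi_i=\sum_I\lambda_IB_i(I)^4$. The inequality $(B+v)^4\le B^4+4B^3v+8B^2v^2+3v^4$ gives
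$$\Phi_i-\Phi_{i-1}\le4v_i\xi_i(Z_i)+8V^2\sum_I\lambda_IB_{i-1}(I)^21\{Z_i\in I\}+9V^4n.$$
Given $\mathcal F_{i-1}$, the function $\xi_i$ is fixed and bounded. Since $\nu(Q)\in[\beta,1]^K$, inequality (2) yields
$$E\{v_i\xi_i(Z_i)\mid\mathcal F_{i-1}\}\le\|\xi_i\|-b\int\sigma_\beta(\xi_i(q))\,\nu(q)\cdot\xi_i(q)\,\mu(dq)\le(1-b\kappa_\beta)\|\xi_i\|\le0.$$
By Cauchy–Schwarz, the conditional mean of the second term is at most $8KV^2\sqrt{\Lambda\Phi_{i-1}}$.

Let $p=\max_{i\le n'}E\Phi_i$, which is finite. Summing over $i$ and applying Cauchy–Schwarz again, we get $p\le22KV^2n\sqrt p+9V^4n^2$. Hence $\sqrt p\le25KV^2n$, and
$$E\,\Phi_{n'}^{1/4}\le5V\sqrt{Kn}. \tag{7}$$

Next we decompose a half-line $(-\infty,z]$ by binary search. Start with the indices $(a,c)=(0,N)$, and maintain $z_a\le z<z_c$. Let $e=(a+c)/2$. If $z_e\le z$, select the cell $(z_a,z_e]$ and replace $a$ by $e$. Otherwise replace $c$ by $e$.

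After $L$ steps, the half-line is the disjoint union of at most one cell from each level and a subset of one gap $(z_a,z_{a+1})$. Let $n_a$ count the analysed patients with $Z_i$ in that gap. Hölder's inequality gives
$$D\le\Big(\sum_{j\ge0}2^{-j/6}\Big)^{3/4}\Phi_{n'}^{1/4}+V\max_an_a\le6\,\Phi_{n'}^{1/4}+V\max_an_a.$$

Given the grid, the $n_a$ are binomial. Their variances sum to at most $n$, and their means are at most $nK(u_{a+1}-u_a)$. One spacing has fourth moment at most $24/N^4$, and $N^3\ge n^2/8$. Thus
$$E\max_an_a\le\sqrt n+nK(24/N^3)^{1/4}\le5K\sqrt n.$$
Together with (7), this proves $ED\le35KV\sqrt n$.

The martingale in Part 1 has mean absolute value at most $2V\sqrt{n'}/\eta$. Substituting in (6) and using $n'\ge n/2$ proves the error bound.

**Part 3.** Both $\|\xi\|$ and $E\,d_\beta(\xi(Q))$ are continuous on $L^1(\bar\mu)$, where step functions are dense. So there is a step function $\xi$ with $\|\xi\|=1$ and $E\,d_\beta(\xi(Q))<\kappa$.

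For each of the finitely many values of $\xi(q)$, choose $\nu\in[\beta,1]^K$ attaining $d_\beta(\xi(q))$, and put $r=\nu/\sum_k\nu_k$. Then we may take $r_0=\beta/K=2\gamma$, and $E|m|\le\kappa/(K\beta)$.

Apply Lemma 2 with $\epsilon=K\beta\delta/\kappa$. For small $\delta$, the laws $P_0$ and $P_1$ belong to $\mathcal M(\delta)$ and have the same observed law. Their ATEs differ by at least
$$\frac\epsilon{8K}\Big(\frac\beta K-\frac{5\kappa}{K\beta}\Big)\ge\frac{\beta^2\delta}{16K\kappa}.$$
The two-point bound completes the proof. ∎

### 6.5 Proof of Theorem 2

Assume (a). By Lemma 1, every $\kappa_\beta$ is positive. Theorem 3(2), with $\beta=\gamma\eta$ and $b=1/\kappa_\beta$, gives the upper bound in (c).

For (d), fix integers $u\ge1/(\gamma\eta)$ and $b\ge1/\kappa_{1/u}$. If $n\ge\max(u,b)$, the interval in each arm is contained in the one computed with this pair. By Theorem 3(2), that interval has expected length $O(n^{-1/2}+\delta)$. The finitely many smaller $n$ are absorbed in the constant, because the final length never exceeds 2.

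For the lower bound in (c), let $J$ be uniform and independent of everything else. Let $O=0$ under control, and let $O$ be Bernoulli$(p)$, independent of $Q$, under treatment. With $\pi=1$, the usual bound for a binomial mean gives $R_n(\delta)\ge c\,n^{-1/2}$.

Next let $\pi=1/2$ under control, and let $\pi=1/\{4P(O=o\mid T=1)\}$ at outcome $o$ under treatment. Compare $p=1/2$ with $p=1/2+\delta/4$. Both trials have $\pi\ge1/3$ and satisfy Assumption 2 with $G_t\equiv1/2$. They have the same observed law, so $R_n(\delta)\ge\delta/8$. Thus (a) implies (c) and (d). Clearly (c) implies (b).

Finally, suppose $\mu$ has a colouring $s$. For every $\zeta>0$, some $\{-1,0,1\}$-valued step function $\xi$ satisfies $\bar\mu(\xi\ne s)\le\zeta/K$. Then $\xi(Q)$ is unbalanced with probability at most $\zeta$, and $\|\xi\|\ge\|s\|-\zeta$. Lemma 3 applies with $a=\|s\|/2$, so both (b) and (d) fail. ∎

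### 6.6 Proofs of Corollary 1 and inequality (4)

For $K=2$, being balanced means $s(Q_1)=-s(Q_2)$. On a connected graph, this relation has a nonzero solution exactly when the graph is bipartite. This proves item 1.

For item 3, the same relation forces $s$ to be almost everywhere constant on each side of any open rectangle in $\Omega$. The two projections of $\Omega$ are open intervals, so $s$ is almost everywhere constant on each of them, with opposite values. If the projections intersect, both values are zero. If they are disjoint, the values $1$ and $-1$ give a colouring.

For item 2, suppose $s(Q)$ is almost surely balanced. Let $W$ be the open set of levels near which $s=0$ almost everywhere. Take an open interval $F\ni z$ with $F^K\subset\Omega$. The sets $(F\cap\{s=1\})^K$ and $(F\cap\{s=-1\})^K$ must be null, so $z\in W$. Hence $\Omega\cap W^K$ is open and nonempty.

Let $q\in\Omega$ lie in the closure of this set, and take an open box $\prod_kF_k\subset\Omega$ around $q$. Every $F_k$ meets $W$ in a set of positive measure. A balanced vector with $K-1$ zero entries is zero. Placing all coordinates but the $k$th in $W$ therefore shows that $s=0$ almost everywhere on $F_k$. So $q\in W^K$. By connectedness, $\Omega\subset W^K$, and $s(Q)=0$ almost surely.

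For (4), let $X_k=\xi(Z_k)$, where the $Z_k$ are independent with law $\bar\mu$. Let $x_0$ be a median of $|X_1|$, and put $\bar d=E\,d_\beta(X)$.

With probability at least $4^{-K}$, either all $X_k\ge x_0$ or all $X_k\le-x_0$. Hence $\bar d\ge4^{-K}\beta Kx_0$. With probability at least $2^{-K}$, independently of $X_1$, we have $|X_k|\le x_0$ for all $k\ge2$. Hence $\bar d\ge2^{-K}(\beta E|X_1|-Kx_0)$.

These two bounds give $\beta^2E|X_1|\le2\cdot4^K\bar d$. Finally, $\|\xi\|\le KE|X_1|$ and $E\,d_\beta(\xi(Q))\ge c_0\bar d$. ∎

### 6.7 Proof of Theorem 4

**Part 1.** Work in arm $t$. For $h$ with $E\,A|h(Y_J)|<\infty$, put
$$\xi(z)=\int h(y)H(z,dy)-1/G_t(z).$$
By positivity, $\xi$ is $\bar\mu$-integrable. Assumption 3(1) and equation (1) give
$$E\{Ah(Y_J)-1\mid Q,Y'\}=\nu(Q)\cdot\xi(Q)=:u(Q),\qquad E\{Ah(Y_J)O\}-\theta_t=E\{A\,\xi(Z)\,O\}. \tag{8}$$
The function in Assumption 3(3) has $\xi=0$, so it solves the stated equation.

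Now let $h$ be any solution. Then $\int u(q)\prod_kH(q_k,F_k)\,\mu(dq)=0$ for all measurable sets $F_k$. Since $H$ preserves total mass, Assumption 3(2) makes it injective on finite signed measures. Applying this one coordinate at a time replaces each factor $H(q_k,F_k)$ by an arbitrary indicator function of $q_k$. Hence $u=0$ almost surely.

As in Section 6.2, $\operatorname{sign}\xi(Q)$ is then balanced, so $\xi(Q)=0$ almost surely. The second identity in (8) gives the formula for $\theta_t$.

**Part 2.** Define
$$\Psi(h)=\sum_{y'}\big|E\,1\{Y'=y'\}\{Ah(Y_J)-1\}\big|.$$
This is the $\ell^1$ norm of the image of $u\,d\mu$ under the injective finite matrix $H^{\otimes K}$. Thus $E|u(Q)|\le C_H\Psi(h)$. A law on a finite scale is regular, so (8) and Lemma 1 give
$$|E\{Ah(Y_J)O\}-\theta_t|\le\|\xi\|\le\frac{E|u(Q)|}{\kappa_{\gamma\eta}}\le\frac{C_H\Psi(h)}{\kappa_{\gamma\eta}}. \tag{9}$$

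Let $\Psi_n$ be the sample version of $\Psi$. Let $\hat h$ minimize $\Psi_n(h)+n^{-1/2}\|h\|_\infty$, and estimate $\theta_t$ by the sample mean of $A\hat h(Y_J)O$.

Only finitely many bounded sample means are involved. So there is a random $\varepsilon_n$ with $E\varepsilon_n^2\le C/n$ such that, for all $h$, both $\Psi_n(h)$ and the sample mean of $Ah(Y_J)O$ are within $\varepsilon_n(1+\|h\|_\infty)$ of their population values.

There is an exact solution $h_0$ with $\|h_0\|_\infty\le C_H'/\eta$. Comparing $\hat h$ with $h_0$ gives
$$\Psi_n(\hat h)+n^{-1/2}\|\hat h\|_\infty\le(\varepsilon_n+n^{-1/2})(1+\|h_0\|_\infty).$$
Hence $E\Psi_n(\hat h)$ and $E\{\varepsilon_n(1+\|\hat h\|_\infty)\}$ are $O(n^{-1/2})$, and so is $E\Psi(\hat h)$. Inequality (9) gives the claim.

**Part 3.** Let the $Q_k$ be independent and uniform on $\{0,1\}$. This law has no colouring. Let $J$ be uniform and independent of $(Q,T)$, and let $\pi=G(Z)$ in both arms. Put $O=0$ under control. Under treatment, let $O$ be Bernoulli with mean $1/\{4G(Z)\}$ given $(Q,J)$. Compare two trials:

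- The reports are exact, and $(G(0),G(1))=(1/2,\,5/6)$.
- Each report is flipped with probability $1/4$, and $(G(0),G(1))=(1/3,\,1)$.

In both trials, $Y$ is uniform on $\{0,1\}^K$. In both, $K\,P(A=1,J=k\mid Y,T)$ equals $1/2$ if $Y_k=0$ and $5/6$ if $Y_k=1$. In both, $K\,P(A=1,J=k,O=1\mid Y,T=1)=1/4$. The observed laws from one administration therefore coincide. The ATE is $2/5$ in the first trial and $1/2$ in the second. ∎
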